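# Transfer of Strong Laws from Independent to Dependent Data under ψ-Type Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider statistics that depend only on the unordered observations falling in nested windows, whose probabilities tend to zero faster than every power of $1/\log n$. Suppose that the stationary data, censored outside the first window, are ψ-mixing at a polynomial rate, and that their past and future have a joint density bounded above and below relative to independence. Every such sequence of statistics is shown to have the same almost sure limit points as for independent data with the same marginal law. Only measurability is required of the statistics. Gaussian first-order autoregressions with bounded windows are covered. For statistics of the whole unordered sample the corresponding assertion is false. However, for functions of Markov chains with transition density bounded above and below, strong laws carry over whenever they hold with a margin of a sufficiently large power of $\log n$. Both results are applied to bandwidth selection.

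*Key words and phrases.* Whitening by windowing, bandwidth selection, strong laws, ψ-mixing, permanents, hitting probabilities.

## 1. Introduction

Let $X_1,X_2,\ldots$ be observations from a stationary sequence with marginal law $\pi$. When $\pi$ has a density $f$ on the line, the kernel estimate of $f$ is
$$\hat f_{n,h}(x)=(nh)^{-1}\sum_{i=1}^nK\big((x-X_i)/h\big).$$
Hart and Vieu (1990) studied cross-validatory choice of $h$ for mixing data. One of their conclusions is that the leave-one-out rule, which ignores the dependence, keeps the almost sure optimality that it has for independent data [Stone (1984)].

Similar robustness is known for limit distributions [Robinson (1983), Castellana and Leadbetter (1986)], and Hart (1996) named the phenomenon *whitening by windowing*. For further work on smoothing parameters under dependence, see Hall, Lahiri and Truong (1995), Claeskens and Hall (2002) and Lerasle (2011). These papers treat particular statistics. The closest general result known to me is that of Neumann (1998). He couples the data with an independent sample so that, with high probability, the two differ in $O((n^{1/2}v+1)\log n)$ points in each rectangle of volume $v$. One must then check that the statistic at hand is insensitive to such changes.

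Our aim is to find out when a strong law for independent data implies the same law for dependent data, with no further argument. The main result is that, under the ψ-type conditions of Section 2.1, this is so for every statistic of the unordered observations in a window that shrinks fast enough (Theorem 1). Almost sure optimality of local bandwidth selectors, laws of the iterated logarithm with their constants, and integral tests all carry over, in both directions. For statistics of the whole sample no exact transfer is possible. For a class of Markov and hidden Markov models we show that the loss is at most a power of $\log n$ (Theorem 2).

An approximation at each fixed $n$ does not by itself give such results. In a law of the iterated logarithm the individual probabilities are far from summable. Moreover, the sequence of unordered samples reveals when each point arrived, and so exposes the dependence. The proof rests on the fact that the probability of ever entering a sequence of sets is governed, up to constants, by joint laws at just two times. These laws can be compared through an estimate for permanents.

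The results are stated in Section 2, applied in Section 3 and proved in Section 4.

## 2. Strong laws under dependence

### 2.1. Dependence structures

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with values in a standard Borel space. Write $P$ for its law and $Q$ for the law of an independent sequence with the same marginal $\pi$. Given measurable windows $S_1\supset S_2\supset\cdots$, define the counting measure
$$\eta_n=\sum_{i=1}^n1\{X_i\in S_n\}\,\delta_{X_i}.$$
It records the observations in the window but not their order. The size condition is

**(S)** $p_n=\pi(S_n)=O((\log n)^{-A})$ for every $A>0$.

Let $Y_i=X_i$ if $X_i\in S_1$, and let $Y_i$ be a dummy symbol otherwise. Put $\mathscr M_i^j=\sigma(Y_i,\ldots,Y_j)$. The dependence conditions involve only this censored sequence.

**(D.1)** For some $B\ge1$ and all $U\in\mathscr M_{-\infty}^0$, $V\in\mathscr M_1^\infty$,
$$B^{-1}P(U)P(V)\le P(U\cap V)\le B\,P(U)P(V).$$

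**(D.2)** For all $m\ge1$, $U\in\mathscr M_{-\infty}^0$ and $V\in\mathscr M_{m+1}^\infty$,
$$|P(U\cap V)-P(U)P(V)|\le\psi(m)P(U)P(V),$$
where $\psi(m)=O(m^{-\gamma})$ for some $\gamma>0$.

These are ψ-type conditions [see Bradley (2005)], and they are invariant under time reversal. Condition (D.1) says that the joint law of the censored past and future has a density in $[B^{-1},B]$ with respect to the product of their laws. In particular, the laws of $(Y_1,\ldots,Y_n)$ under $P$ and $Q$ are equivalent.

For the whole sample we use a stronger assumption.

**(M)** $X_i=\phi(Z_i)$ for a measurable $\phi$, where $(Z_i)$ is a stationary Markov chain on a standard Borel space. Its transition density $q$, with respect to its stationary law, satisfies $B^{-1}\le q\le B$.

By Doeblin's argument, (M) implies (D.1) and (D.2) for every $S_1$. It holds for hidden Markov models with finitely many states, positive transition probabilities and arbitrary emission laws. It also holds for $X_i=g(X_{i-1})+e_i$ when $g$ is bounded and the i.i.d. innovations have a Lipschitz log-density. The Gaussian first-order autoregression does not satisfy (M), but it satisfies (D.1) and (D.2) for bounded $S_1$ (Section 3.1).

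### 2.2. Transfer theorems

Throughout, $A_1,A_2,\ldots$ are arbitrary measurable sets of finite counting measures.

**THEOREM 1.** *Assume* (S), (D.1) *and* (D.2). *Then*
$$P(\eta_n\in A_n\text{ infinitely often})=Q(\eta_n\in A_n\text{ infinitely often}),$$
*and the common value is* 0 *or* 1. *Moreover, there is a constant $C$ depending only on $B$ such that, for all large $m$ and all choices of the $A_n$,*
$$P(\eta_n\in A_n\text{ for some }n\ge m)\le C\,Q(\eta_n\in A_n\text{ for some }n\ge m)+4/m.\tag{2.1}$$
*The same inequality holds with $P$ and $Q$ exchanged.*

**COROLLARY 1.** *Under the assumptions of Theorem* 1, *let $\xi_n=t_n(\eta_n)$, where the $t_n$ are measurable maps into a separable metric space. Then there is a nonrandom set that is almost surely the set of limit points of $(\xi_n)$ under both $P$ and $Q$. For any point $z$, $\xi_n\to z$ almost surely under $P$ if and only if this holds under $Q$.*

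To see this, apply Theorem 1 to the events $\{\xi_n\in O\}$, with $O$ in a countable base, and to the events $\{\operatorname{dist}(\xi_n,z)>1/k\}$.

**THEOREM 2.** *Assume* (M), *and let every $S_n$ be the whole space. For $k\ge1$ put*
$$E_k=\{\eta_n\in A_n\text{ for some }n\in(2^{k-1},2^k]\}.$$
*There are constants $C$ and $\nu$, depending only on $B$, such that*
$$P(E_k)\le Cx^{\nu}Q(E_k)+1/x\qquad\text{for all }x\ge k+1.\tag{2.2}$$
*The same holds with $P$ and $Q$ exchanged. In particular, if $\sum_kk^{2\nu}Q(E_k)<\infty$, then $P(\eta_n\in A_n\text{ infinitely often})=0$.*

**REMARK 2.1 (The hypothesis of Theorem 2).** Every strong law of this form for independent data already satisfies $\sum_kQ(E_k)<\infty$. Indeed, for $j>k$ the event $E_j$ is symmetric in the first $2^{j-1}$ observations. Hoeffding's decomposition [compare Dembo, Kagan and Shepp (2001)] therefore gives
$$|\operatorname{Cov}_Q(1_{E_k},1_{E_j})|\le2^{(k-j+1)/2}\{Q(E_k)Q(E_j)\}^{1/2}.$$
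Thus the variance of $\sum_{k\le N}1_{E_k}$ is at most a constant times its mean. If the series diverges, Chebyshev's inequality shows that infinitely many $E_k$ occur almost surely. So Theorem 2 asks only for an additional power of $\log n$.

**REMARK 2.2 (Some margin is necessary).** Let $(Z_i)$ be the symmetric chain on $\{-1,1\}$ with $q(z,z')=1+\rho zz'$, where $0<\rho<1$. Let $X_i=Z_iU_i$, with independent uniform variables $U_i$ on $(0,1)$. Then (M) holds. For $1<c<(1+\rho)/(1-\rho)$ consider the events
$$\sum_{i\le n}\operatorname{sign}X_i>(2cn\log\log n)^{1/2}.\tag{2.3}$$
By the laws of the iterated logarithm for independent variables and for finite chains, they occur finitely often under $Q$ and infinitely often under $P$. Hence (S) cannot be dropped from Theorem 1, and $\nu$ cannot be 0 in Theorem 2.

**REMARK 2.3 (Scope).** Our conditions are stronger than the α-mixing used by Hart and Vieu, and some strengthening is unavoidable. Consider the chain that repeats its value with probability $1/2$ and otherwise draws afresh from a nonatomic $\pi$. It is φ-mixing at a geometric rate. Yet if $\sum p_n=\infty$, then $\eta_n$ has a double point infinitely often, which never happens under $Q$. Note also that the theorems concern statistics that ignore order. They do not apply to criteria that leave out neighbours in time.

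## 3. Applications to density estimation

### 3.1. The Gaussian autoregression

Hart and Vieu simulated the model $X_i=\rho X_{i-1}+(1-\rho^2)^{1/2}e_i$, with standard normal innovations and $|\rho|<1$. We verify (D.1) and (D.2) when $S_1=S$ is a nondegenerate compact interval. They then hold for every bounded window.

The transition density $q$ with respect to $\pi=N(0,1)$ is symmetric, positive, continuous and square integrable. The map $x\mapsto q_x=q(x,\cdot)$ is continuous into $L^2(\pi)$. Let $T$ be the transition operator, let $\chi$ denote multiplication by $1_{S^c}$, and put $T_0=\chi T\chi$.

By Jentzsch's theorem, a Hilbert–Schmidt operator with positive kernel has a simple eigenvalue $\lambda>0$ that exceeds all others in modulus, with a positive eigenfunction. Applied to $T_0$ on $S^c$, this shows that $\lambda^{-k}T_0^k$ converges in norm to the projection on that eigenfunction. Put $s_0=1$, $g_0=q$ and, for $k\ge1$,
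$$s_k(x)=\langle\chi q_x,T_0^{k-1}\chi1\rangle,\qquad g_k(x,y)=\langle\chi q_x,T_0^{k-1}\chi q_y\rangle .$$
The functions $\lambda^{-k}s_k$ on $S$ and $\lambda^{-k}g_k$ on $S^2$ are positive and continuous, and they converge uniformly to positive continuous limits. They therefore all lie between two positive constants.

By the Markov property, $\mathscr M_{-\infty}^0$ and $\mathscr M_{m+1}^\infty$ interact only through two visits to $S$. These are the last visit up to time 0, say at time $-k$ and place $x$, and the first visit after time $m$, say at time $m+1+j$ and place $y$.

For $m=0$, the joint density relative to independence is $g_{k+j}(x,y)/\{s_k(x)s_j(y)\}$. This proves (D.1). For $m\ge1$ it is $\langle f_{k,x},T^{m-1}f_{j,y}\rangle$, where $f_{k,x}=(T\chi)^kq_x/s_k(x)$ is the conditional density of $X_1$. The $f_{k,x}$ have mean 1 and are bounded in $L^2(\pi)$. Hence $\psi(m)\le C|\rho|^{m-1}$.

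### 3.2. Local estimates and local bandwidths

Suppose that $f$ is bounded near $x$, and that $K$ is bounded with support in $[-1,1]$. Let $r_n$ decrease to 0 faster than every power of $1/\log n$, and take $S_n=[x-2r_n,x+2r_n]$. Then (S) holds. Let $w_n\ge0$ be a bounded weight supported in $[x-r_n,x+r_n]$, let $H_n\subset(0,r_n]$, and put
$$\mathrm{ISE}_n(h)=\int(\hat f_{n,h}-f)^2w_n .$$
For $h\le r_n$, both $\hat f_{n,h}(x)$ and $\mathrm{ISE}_n(h)$ are functions of $\eta_n$. Corollary 1 therefore gives the following.

**COROLLARY 2.** *In this setting, assume* (D.1) *and* (D.2).

(a) *For any bandwidths $h_n\le r_n$ and any constants $c_n$, the sequence $c_n\{\hat f_{n,h_n}(x)-E\hat f_{n,h_n}(x)\}$ has the same almost sure limit points in $[-\infty,\infty]$ under $P$ and $Q$.*

(b) *Let $\hat h_n\in H_n$ be any measurable function of $\eta_n$. Then*
$$\mathrm{ISE}_n(\hat h_n)\Big/\inf_{h\in H_n}\mathrm{ISE}_n(h)\to1$$
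*almost surely under $P$ if and only if this holds under $Q$.*

Part (a) carries over laws of the iterated logarithm such as those of Hall (1981). In the same way, Corollary 1 carries over functional laws such as those of Deheuvels and Mason (1994), for windows satisfying (S). Part (b) includes leave-one-out cross-validation with weight $w_n$ [Mielniczuk, Sarda and Vieu (1989)]. Hart and Vieu suggested, in their Remark 2.4, extending this local method to dependent data.

### 3.3. Global bandwidths

Let $\hat h_n$ be any selector that ignores the order of the data. Let $\xi_n$ be the ratio of its loss to the smallest loss over the candidate bandwidths. The loss may be any function of the estimate and $f$ for which $\xi_n$ is measurable.

**COROLLARY 3.** *Assume* (M). *If, for every $\varepsilon>0$,*
$$\sum_kk^{2\nu}\,Q\Big(\max_{2^{k-1}<n\le2^k}\xi_n>1+\varepsilon\Big)<\infty,$$
*then $\xi_n\to1$ almost surely under $P$.*

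The hypothesis holds, for example, if for each $\varepsilon$ there is a $\delta>0$ with $Q(\xi_n>1+\varepsilon)=O(n^{-1-\delta})$.

In contrast with Corollary 2, almost sure optimality under $Q$ is not enough by itself. In the model of Remark 2.2, take the selector of Stone (1984) and reset it to $h=1$ whenever (2.3) occurs. Under $Q$ it remains optimal for integrated squared error. Under $P$ it equals 1 infinitely often, and so is not even strongly consistent.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that depend only on $B$.

### 4.1. Proofs of Theorems 1 and 2

For $0\le m\le n$ put
$$\eta(m,n]=\sum_{m<i\le n}1\{X_i\in S_n\}\,\delta_{X_i}.$$
Let $\Lambda_{m,n}$ be the density of its $P$-law with respect to its $Q$-law, evaluated at $\eta(m,n]$. The theorems follow from three lemmas.

**LEMMA 1.** *Assume* (D.1), *with nested windows of any size. Let $I$ be a finite set of positive integers, let $G\ge1$, and put $E=\{\eta_n\in A_n\text{ for some }n\in I\}$. Suppose that for each $m\in I$,*
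$$Q(\Lambda_{m,n}\ge1/G\text{ for all }n\in I,\ n>m)\ge1/2 .$$
*Then*
$$P(E)\le8B^4G^2Q(E)+P(\Lambda_{0,n}>G\text{ for some }n\in I).$$
*The same holds with $P$ and $Q$ exchanged and $\Lambda$ replaced by $1/\Lambda$.*

**LEMMA 2.** *Under the assumptions of Theorem* 1, *put $G=2e^6$. For all large $n$ and all $0\le m<n$, the event $\{\Lambda_{m,n}\notin[1/G,G]\}$ has probability at most*
$$\min\{(n-m)p_n,\ (n-m)^{-2}\}+n^{-2}$$
*under both $P$ and $Q$.*

**LEMMA 3.** *Assume* (M) *with $X_i=Z_i$, and let every $S_n$ be the whole space. There is a $C_0$, depending only on $B$, such that under both $P$ and $Q$,*
$$E\exp\Big(C_0^{-1}\max_{2^{k-1}<n\le2^k}|\log\Lambda_{0,n}|\Big)\le2,\qquad k\ge0 .$$

*Proof of Theorem* 1. The sum over $n>m$ of the bounds in Lemma 2 is at most
$$\sum_{j\ge1}\min(jp_m,j^{-2})+1/m,$$
which tends to 0. For large $m$, Lemma 1 therefore applies in both directions to $I=\{m,\ldots,m'\}$. Its last term is at most $\sum_{n\ge m}2n^{-2}\le4/m$. Letting $m'\to\infty$ gives (2.1) and its converse.

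Now let $E=\{\eta_n\in A_n\text{ infinitely often}\}$. Letting $m\to\infty$, we get
$$C^{-1}Q(E)\le P(E)\le C\,Q(E).\tag{4.1}$$
The event $E$ is invariant under finite permutations, so $Q(E)\in\{0,1\}$ by the Hewitt–Savage law. It remains to show that $Q(E)=1$ implies $P(E)=1$.

Fix the values $y=(y_1,\ldots,y_m)$ of $Y_1,\ldots,Y_m$. The section $E_y$ is an event of the same form for the sequence $Y_{m+1},Y_{m+2},\ldots$. Its windows are $S_{m+n}$, which again satisfy (S). If $Q(E)=1$, then $Q(E_y)=1$ for almost every $y$ under either law. By (D.1) and (4.1),
$$P(E\mid Y_1,\ldots,Y_m)\ge1/(BC)\quad\text{a.s., for every }m.$$
The left side converges almost surely to $1_E$, so $P(E)=1$. □

*Proof of Theorem* 2. The unordered $X$-sample is a function of the unordered $Z$-sample, so we may take $X_i=Z_i$. Put $G=(4x)^{C_0}$. By Lemma 3, the probability that $\Lambda_{0,n}$ leaves $[1/G,G]$ in a given dyadic range is at most $1/(2x)$ under either law.

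The indices up to $2^k$ form $k+1\le x$ such ranges. By stationarity, the hypothesis of Lemma 1 holds in both directions for the integers in $(2^{k-1},2^k]$. This gives (2.2) and its converse, with $\nu=2C_0$. For the last assertion take $x=(k+1)^2$ and use the Borel–Cantelli lemma. □

### 4.2. Main mathematical tools

For a $t\times t$ matrix $A=(a_{ij})$ define
$$\operatorname{per}A=\sum_\sigma\prod_{i=1}^ta_{i\sigma(i)},\qquad\operatorname{ham}A=\sum_\sigma\prod_{i=1}^{t-1}a_{\sigma(i)\sigma(i+1)},$$
where $\sigma$ runs over all permutations. Put $d_{ij}=a_{ij}-1$, and let $u_i$ and $v_j$ be the row and column averages of $d$. Set
$$\Delta^2=t^{-1}\Big(\sum_iu_i^2+\sum_jv_j^2\Big).$$
From now on $\langle\cdot\rangle$ denotes an average over all pairs $(i,j)$.

**PROPOSITION 1.** *If all $a_{ij}$ lie in $[B^{-1},B]$, then*
$$\big|\log(\operatorname{per}A/t!)-t\langle d\rangle\big|\le C\big(t\Delta^2+\langle d^2\rangle^{1/2}\big)\tag{4.2}$$
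*and*
$$c\le\operatorname{ham}A/\operatorname{per}A\le C.\tag{4.3}$$

Permanents occur as likelihood ratios of shuffled data in Bai and Hsing (2005), Han and Niles-Weed (2024) and Jiao, Wu and Xu (2025), who bound their second moments. McCullagh (2014) gives an asymptotic formula for doubly stochastic matrices. We need a bound for each individual matrix. Step 1 below is a correlation decay recursion, a method applied to permanents by Gamarnik and Katz (2010).

**PROOF.** *Step 1: the case $\Delta=0$.* Consider a submatrix with rows $I$ and columns $J$, where $|I|=|J|+1$. Put $x_i=\operatorname{per}A[I\setminus i,J]$, and call $\max x_i/\min x_i-1$ its oscillation. Define the oscillation symmetrically when $|J|=|I|+1$. Let $e_r$ be the largest oscillation among such submatrices obtained by deleting $r$ rows and columns in all, with $e_r=0$ if there are none.

For distinct $i,k\in I$, expansion along a row gives
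$$x_i=\sum_{l\in J}a_{kl}y_l,\qquad x_k=\sum_{l\in J}a_{il}y_l,\qquad y_l=\operatorname{per}A[I\setminus\{i,k\},J\setminus l].$$
Hence, whether or not $\Delta=0$,
$$x_i/x_k\le B^2.\tag{4.4}$$
The vector $y$ has oscillation at most $e_{r+2}$. The sums of rows $i$ and $k$ over $J$ lie in $[t-Br,t]$. After normalization, these rows are probability vectors with entries at least $B^{-2}/|J|$. Their total variation distance is thus at most $\theta=1-B^{-2}$. For $r\le t/(2B)$ it follows that
$$x_i/x_k\le(1+2Br/t)(1+\theta e_{r+2}),$$
and so
$$e_r\le\theta e_{r+2}+2B^3r/t .$$
For $r>t/(2B)$ the last inequality follows directly from (4.4). Iteration gives $e_1\le C/t$.

Let $m_{ij}$ be the permanent of $A$ with row $i$ and column $j$ deleted. We have shown that any two of the $m_{ij}$ have ratio $1+O(1/t)$. Since $\operatorname{per}A=\sum_ja_{ij}m_{ij}$, this yields
$$t\,m_{ij}/\operatorname{per}A=1+O(1/t).$$
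The same holds for each matrix $A_\lambda=(1+\lambda d_{ij})$, $0\le\lambda\le1$. As $\sum d_{ij}=0$,
$$\frac{d}{d\lambda}\log\operatorname{per}A_\lambda=t^{-1}\sum_{i,j}d_{ij}\{1+O(1/t)\}=O(\langle|d|\rangle).$$
Therefore $|\log(\operatorname{per}A/t!)|\le C\langle|d|\rangle$.

*Step 2: scaling.* By Sinkhorn (1964), there are numbers $z_{ij}=\alpha_i+\beta_j$ such that $A'=(a_{ij}e^{z_{ij}})$ has all row and column averages equal to 1. These equations show that $\alpha$ and $\beta$ each have range at most $2\log B$, and that $\langle e^z\rangle\in[B^{-1},B]$. Hence $|z_{ij}|\le5\log B$.

Normalize so that $\sum\alpha_i=\sum\beta_j$. Then $\langle z^2\rangle\ge t^{-1}(\sum\alpha_i^2+\sum\beta_j^2)$, and so
$$|\langle az\rangle-\langle z\rangle|=t^{-1}\Big|\sum u_i\alpha_i+\sum v_j\beta_j\Big|\le\Delta\langle z^2\rangle^{1/2}.$$
Also $\langle ae^zz\rangle=\langle z\rangle$. Consequently
$$c\langle z^2\rangle\le\langle a(e^z-1)z\rangle\le\Delta\langle z^2\rangle^{1/2},$$
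which gives $\langle z^2\rangle\le C\Delta^2$. Expanding the identity $\langle ae^z\rangle=1$ now yields $\langle z\rangle=-\langle d\rangle+O(\Delta^2)$. Thus
$$\log\operatorname{per}A=\log\operatorname{per}A'-t\langle z\rangle=\log\operatorname{per}A'+t\langle d\rangle+O(t\Delta^2).$$
Step 1 applies to $A'$ with $B^6$ in place of $B$, and gives $|\log(\operatorname{per}A'/t!)|\le C(\langle|d|\rangle+\Delta)$. Since $\Delta^2\le2\langle d^2\rangle$, (4.2) follows.

*Step 3: paths and cycles.* Draw a permutation $\sigma$ with probability proportional to $\prod a_{i\sigma(i)}$. Mark each arc $i\to\sigma(i)$ independently with probability $1/(Ba_{i\sigma(i)})\ge B^{-2}$. Let $\Omega$ be the event that every cycle has a marked arc.

Let $N_k$ be the total weight of the partitions of $\{1,\ldots,t\}$ into $k$ directed paths, where an arc $i\to j$ has weight $a_{ij}-B^{-1}$. Write each entry as $B^{-1}+(a_{ij}-B^{-1})$ and expand the products. A system of $k$ paths can be joined into cycles in $k!$ ways, and into one path in $k!$ ways. Hence
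$$\Pr(\Omega)\operatorname{per}A=\sum_{k\ge1}B^{-k}k!\,N_k=B^{-1}\operatorname{ham}A .$$

It remains to bound $\Pr(\Omega)$ below. Reveal the cycle of a given index one arc at a time. At the $k$th step there are $t-k+1$ possible targets, and by (4.4) their conditional probabilities have ratios at most $B^4$. The expected number of $k$-cycles is therefore at most $tB^4/\{k(t-k+1)\}\le B^4$. By Jensen's inequality,
$$\Pr(\Omega)\ge\exp\Big\{B^4\sum_{k\ge1}\log(1-\theta^k)\Big\}>0 .\qquad\square$$

The second tool is a standard martingale estimate.

**PROPOSITION 2.** *Let $(Z_i)$ be a chain as in* (M), *possibly an independent sequence, with stationary law $\mu$. Let $|\kappa|\le B$. Suppose that for every $x$ the functions $\kappa(x,\cdot)$ and $\kappa(\cdot,x)$ have $\mu$-mean* 0 *and mean square at most $\omega\le B^2$. For $s\ge2$ put*
$$\zeta=\min\{(sN)^{1/2},\ (s\omega N)^{1/2}+s\}.$$
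*Then, for every $i\le N$,*
$$\Big\|\max_{n\le N}\Big|\sum_{j\le n}\kappa(Z_i,Z_j)\Big|\Big\|_s\le C\zeta,\qquad\Big\|\max_{n\le N}\Big|\sum_{j<k\le n}\kappa(Z_j,Z_k)\Big|\Big\|_s\le C\zeta(sN)^{1/2}.$$

**PROOF.** Let $T$ be the transition operator. Suppose $|g|\le C$, $\int g\,d\mu=0$ and $\int g^2d\mu\le C\omega$. Then $|T^kg|\le C(1-B^{-1})^{k-1}\omega^{1/2}$ for $k\ge1$. So $\hat g=\sum_{k\ge0}T^kg$ satisfies $g=\hat g-T\hat g$ and $|T\hat g|\le C\omega^{1/2}$.

Up to an error $O(\omega^{1/2})$, the partial sums of $g(Z_j)$ form a martingale with increments $\hat g(Z_j)-T\hat g(Z_{j-1})$. These are bounded by $C$ and have conditional variances at most $C\omega$. The maximal inequalities of Azuma and of Freedman (1975) bound the tail of its maximum at $x$ by $2\exp(-cx^2/N)$ and by $2\exp\{-cx^2/(\omega N+x)\}$. Hence, from any starting point,
$$\Big\|\max_{n\le N}\Big|\sum_{j\le n}g(Z_j)\Big|\Big\|_s\le C\zeta.\tag{4.5}$$
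For the first assertion, condition on $Z_i$ and apply (4.5) to the chain and to its time reversal.

For the second, form $\hat\kappa$ in the second argument and put $U_k(y)=\sum_{j<k}\hat\kappa(Z_j,y)$. Up to an error $O(N\omega^{1/2})$, the double sum is a martingale whose increments $D_k$ are the conditionally centred variables $U_k(Z_k)$. For each $y$, (4.5) applies to $\hat\kappa(\cdot,y)$. Since $q\le B$,
$$E|U_k(Z_k)|^s\le B\int E|U_k(y)|^s\mu(dy)\le(C\zeta)^s .$$
Conclude with Doob's inequality and the bound $\|\sum D_k\|_s^2\le(s-1)\sum\|D_k\|_s^2$ for martingale differences [Rio (2009)]. □

### 4.3. Proof of Lemma 1

We apply the second moment method with weights given by the first entrance distribution. This device comes from the capacity theory of Markov chains [Benjamini, Pemantle and Peres (1995)]. Here the entrance distribution is taken under one law and the moments under the other.

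Replacing $A_n$ by $A_n\cap\{\Lambda_{0,n}\le G\}$, we may assume that $\Lambda_{0,n}\le G$ on $A_n$ and prove the bound without its last term. We may also assume $P(E)>0$.

Let $\tau$ be the first $n\in I$ with $\eta_n\in A_n$. Let $\varphi_n$ be the density of the measure $P(\tau=n,\ \eta_n\in\cdot)$ with respect to the $Q$-law of $\eta_n$, chosen to vanish off $A_n$. Then
$$\sum_{n\in I}E_Q\varphi_n(\eta_n)=P(E),\qquad\sum_{n\in I}E_P\varphi_n(\eta_n)\le G\,P(E).\tag{4.6}$$
Let $\Gamma_m\in\mathscr M_{m+1}^\infty$ be the event in the hypothesis, and put
$$W=\sum_{m\in I}\varphi_m(\eta_m)1_{\Gamma_m}.$$
Both laws satisfy (D.1), so $E_QW\ge P(E)/(2B)$.

Let $m\le n$. Because the windows are nested, $\eta_n=\eta_m\oplus\eta(m,n]$, where $x\oplus y$ is the restriction of $x$ to $S_n$, plus $y$. Let $P'$ and $Q'$ be the two laws of $\eta(m,n]$. We have $Q'\le GP'$ on the set where $\Lambda_{m,n}\ge1/G$. Using (D.1) first under $Q$ and then under $P$, we obtain
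$$\begin{aligned}E_Q\{\varphi_m(\eta_m)1_{\Gamma_m}\varphi_n(\eta_n)\}&\le BG\iint\varphi_n(x\oplus y)\,P(\tau=m,\ \eta_m\in dx)\,P'(dy)\\&\le B^2G\,E_P\{1_{\{\tau=m\}}\varphi_n(\eta_n)\}.\end{aligned}$$
The events $\{\tau=m\}$ are disjoint. Summing over $m\le n$ and using (4.6) gives $E_QW^2\le2B^2G^2P(E)$. Therefore
$$Q(E)\ge Q(W>0)\ge\frac{(E_QW)^2}{E_QW^2}\ge\frac{P(E)}{8B^4G^2}.$$
Only (D.1) was used for either law, so they may be exchanged. □

### 4.4. Proof of Lemma 2

Write $S=S_n$, $p=p_n$, $L=\log n$ and $j=n-m$. Let $P_b$ and $Q_b$ be the laws of the counting measure formed by those of $b$ consecutive observations that lie in $S$. Write $|y|$ for the number of points of $y$. Call a quantity *negligible* if it is $O(L^{-A})$ for every $A$. All statements are for large $n$, uniformly in $j\le n$.

Suppose first that $j^3p\le1$. The empty configuration then has probability at least $1-jp\ge1/2$ under both laws, so the likelihood ratio there lies in $[1/2,2]$. Since $jp\le j^{-2}$, the lemma holds in this case.

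From now on $j>p^{-1/3}$. Put $D=\lceil p^{-1/8}\rceil$, and let $b_1$ be the largest power of 2 not exceeding $p^{-1/4}$.

*Step 1: a notion of closeness.* As in differential privacy [Dwork and Roth (2014)], call two laws $(\varepsilon,\delta)$-close if each gives every set at most $e^\varepsilon$ times the probability given by the other, plus $\delta$. The following facts are immediate.

- Closeness is preserved by measurable maps and by adjoining a common independent component.
- It holds if the log likelihood ratio lies in $[-\varepsilon,\varepsilon]$ outside a set of probability at most $\delta$ under both laws.
- A chain of $(\varepsilon_i,\delta_i)$-close laws has $(\varepsilon,e^{\varepsilon}\sum\delta_i)$-close ends, where $\varepsilon=\sum\varepsilon_i$.

Conversely, let two equivalent laws be $(\varepsilon,\delta)$-close. Applying the definition to the sets where either likelihood ratio exceeds $2e^\varepsilon$ shows that their union has probability at most $4\delta$ under both. It therefore suffices to prove that
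$$P_j\text{ and }Q_j\text{ are }(6,\ n^{-2}/4)\text{-close}.\tag{4.7}$$

*Step 2: adjacent blocks.* Let $1\le r\le b$. Let $\eta$ and $\eta^-$ be the configurations from sites $1,\ldots,b$ and $r+1,\ldots,b$, respectively. Let $F$ be the event that one of $X_1,\ldots,X_r$ lies in $S$. For any measurable set $A$,
$$1\{\eta\in A\}=1\{\eta^-\in A\}-1_F1\{\eta^-\in A\}+1_F1\{\eta\in A\}.\tag{4.8}$$
By (D.1), $P(F,\ \eta^-\in A)\le Brp\,P_{b-r}(A)$.

Two applications of (D.1) show that a cyclic rotation of $(Y_1,\ldots,Y_b)$ changes its law by a factor of at most $B^2$. Rotations do not change $\eta$. Hence
$$P(X_i\in S,\ \eta\in A)\le B^2P(X_k\in S,\ \eta\in A)\qquad\text{for all }i,k\le b .$$
Averaging over $k$ and summing over $i\le r$ gives
$$P(F,\ \eta\in A)\le B^2(r/b)\int_A|y|\,P_b(dy).$$
Taking expectations in (4.8), we find
$$(1-Brp)P_{b-r}(A)\le P_b(A)\le P_{b-r}(A)+B^2(r/b)\int_A|y|\,P_b(dy).\tag{4.9}$$

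Now consider the configurations $x$ and $y$ of two adjacent blocks, the second of length $b$. Let $1+d(x,y)\in[B^{-1},B]$ be their joint density relative to independence. Put $r=\min(D,b)$, and take the covariance of (4.8) with the indicator of an event in $\mathscr M_{-\infty}^0$. Use (D.2) for the first term on the right, which is constant if $r=b$, and (D.1) for the other two. Since $P_{b-r}\le2P_b$ by (4.9), we obtain
$$|d(x,y)|\le2\psi(D)+2B^2Dp+B^3D|y|/b\quad\text{a.e.}\tag{4.10}$$

When both blocks have length $b$, time reversal gives the same bound with $|x|$ in place of $|y|$. The mean of $|y|/b$ is $p$. So, after a change on a null set, $d$ has mean 0 in each argument and mean square at most
$$\omega=\min[B^2,\ C\{\psi(D)+Dp\}],\tag{4.11}$$
whatever the value of the other argument. This bound is negligible and does not depend on $b$.

*Step 3: sparse blocks.* Call a configuration $y$ from a block of length $b$ *sparse* if $|y|\le bp^{1/2}+5L$. By (D.1),
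$$P_b(|y|\ge k)\le\binom bk(Bp)^k\le(eBbp/k)^k .$$
Hence a block fails to be sparse with probability at most $n^{-5}$. If $b\ge b_1$ and $y$ is sparse, then $D|y|/b\le D(p^{1/2}+10Lp^{1/4})$, so the bound (4.10) is negligible.

Let $j'$ be the largest multiple of $b_1$ not exceeding $j$. Then $j'\ge j/2$. If $j'<j$, apply (4.9) with $b=j$ and $r=j-j'$. For sparse $y$,
$$r|y|/j\le p^{1/4}+5Lp^{1/12},$$
which is negligible. It follows that $P_j$ and $P_{j'}$ are $(\log2,n^{-5})$-close. The same argument applies to $Q_j$ and $Q_{j'}$.

*Step 4: successive halving.* For $b$ a power of 2, take $\lfloor j'/b\rfloor$ blocks of length $b$ and one remainder block of length $j'\bmod b$. Let the blocks be independent, each with its stationary law under $P$. Let $R_b$ be the law of the pooled configuration. Then $R_1=Q_{j'}$, and $R_b=P_{j'}$ once $b>j'$. We pass from $R_{2b}$ to $R_b$ in two moves, and show that each joins $(1/L,n^{-3})$-close laws.

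The first move is needed only if the remainder block has length at least $b$, which forces $b\ge b_1$. We make its last $b$ sites independent of the others. The likelihood ratio is $1+d(x,y)$, and $y$ has law $P_b$ before and after the move. Step 3 gives the required closeness.

The second move makes the two halves of each of the $t=\lfloor j'/(2b)\rfloor$ full blocks independent. Denote their configurations by $(x_i,y_i)$, $i\le t$. There is nothing to prove if $t=0$.

If $1\le t\le L^7$, then $b\ge j/(8L^7)\ge b_1$. The likelihood ratio is $\prod_i\{1+d(x_i,y_i)\}$. Its logarithm is negligible when all the $y_i$ are sparse, and this fails with probability at most $tn^{-5}$.

If $t>L^7$, put the $y_i$ in uniformly random order. This does not alter the pooled configuration, and the likelihood ratio becomes
$$\Lambda=\operatorname{per}\big(1+d(x_i,y_k)\big)_{i,k\le t}\big/t!.$$
This quantity does not depend on the order of the $y_i$, so its distribution may be computed from the original pairs. Under either law these pairs are i.i.d. Apply Proposition 2 to the kernel $\kappa((x,y),(x',y'))=d(x,y')$ and to its transpose, with $N=t$, $s=2L$ and $\omega$ from (4.11). The terms in (4.2) then have the following bounds in the norm $\|\cdot\|_L$.

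- The off-diagonal part of $t\langle d\rangle$ is at most $C(L\omega^{1/2}+L^{3/2}t^{-1/2})=O(L^{-2})$.
- Its diagonal part is an average of bounded i.i.d. variables with mean in $[0,\omega]$. By Hoeffding's inequality it is at most $\omega+C(L/t)^{1/2}=O(L^{-3})$.
- The term $t\Delta^2$ is at most $C(L\omega+L^2/t)=O(L^{-5})$.
- Hoeffding's inequality, applied to each row conditionally on $(x_i,y_i)$, bounds $\langle d^2\rangle$ by $\omega+C(L/t)^{1/2}$. Hence $\langle d^2\rangle^{1/2}$ is $O(L^{-3/2})$.

By Proposition 1, $\|\log\Lambda\|_L\le CL^{-3/2}$ under both laws. Markov's inequality shows that $|\log\Lambda|>1/L$ has probability at most $(CL^{-1/2})^L\le n^{-3}$. This gives the required closeness.

There are at most $2L$ values of $b$. Together with the two comparisons in Step 3, the chain from $P_j$ to $Q_j$ has
$$\sum\varepsilon_i\le4+2\log2<6,\qquad\sum\delta_i\le(4L+2)n^{-3}.$$
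This proves (4.7). □

### 4.5. Proof of Lemma 3

The density of the ordered sample relative to independence is $\prod_{i<n}q(X_i,X_{i+1})$. Averaging over orders gives
$$\Lambda_{0,n}=\operatorname{ham}\big(q(X_i,X_j)\big)_{i,j\le n}\big/n!.$$
Put $d=q-1$. After a change on a null set, $d$ has mean 0 in each argument for every value of the other. Write $d_{ij}=d(X_i,X_j)$. By (4.2) and (4.3),
$$|\log\Lambda_{0,n}|\le C+\frac1n\Big|\sum_{i,j\le n}d_{ij}\Big|+\frac C{n^2}\sum_{i\le n}\Big\{\Big(\sum_{j\le n}d_{ij}\Big)^2+\Big(\sum_{j\le n}d_{ji}\Big)^2\Big\}.$$
The diagonal contributes at most $B$ to the second term. Apply Proposition 2 to $d$ and its transpose, with $N=2^k$ and $\zeta\le(sN)^{1/2}$, and use the moment of order $2s$ for the squared sums. Under both $P$ and $Q$ we get
$$\Big\|\max_{N/2<n\le N}|\log\Lambda_{0,n}|\Big\|_s\le Cs\qquad\text{for all }s\ge2 .$$
Expanding the exponential proves the lemma for a sufficiently large $C_0$. □
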